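\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\sect}[1]{\vspace{.2in}\noindent\textbf{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}
\newcommand{\subsect}[1]{\vspace{.15in}\noindent\textsf{#1}\par\nopagebreak\smallskip\noindent\ignorespaces}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mW}{\mathcal{W}}
\begin{document}

\begin{center}
{\Large Optimal Detection of Multiple Change Points in Linear Models with Short Regimes and Changing Predictor Covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract} When the coefficients of a linear model change, the distribution of the predictors often changes with them. We determine what this costs when the regimes may be shorter than the number $q$ of predictors. Suppose that the $n$ observations are independent and sub-Gaussian, and that each regime has its own unknown predictor covariance with eigenvalues in a fixed interval $[b_1,b_2]$. The coefficient vectors lie in the unit ball and need not be sparse, and every change has Euclidean size at least a fixed $\kappa<\sqrt2$. Put $\kappa_j=2/T_j\{(b_2+b_1)/(b_2-b_1)\}$, where $T_j$ is the Chebyshev polynomial. We prove that if $\kappa_k<\kappa<\kappa_{k-1}$, the spacing $\Delta$ needed to find the number of change points has the exact order
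\[
q^{1-1/(2k)}L^{1/(2k)}+L,\qquad L=\log(n/\Delta).
\]
Thus the exponent $1/2$, known for a constant covariance, is replaced by a staircase $1/2$, $3/4$, $5/6,\ldots$ with explicit steps. Above this spacing the optimal localization rate is $(1+q/\Delta)^{2k-1}$. Given $b_1,b_2,\kappa$ and $\Delta$, both are attained in $O(nq)$ operations by segmenting the data, taking $k$ gradient steps in each segment, and refining by a CUSUM. The lower bounds hold for all procedures. They rest on a bound for the Kullback--Leibler divergence between two Gaussian mixtures that may both be far from pure noise.

\sect{1. Introduction}
A linear model fitted to a long data sequence is seldom valid throughout it. The sequence then falls into regimes with different regression coefficients, and the number and positions of the change points have to be estimated. An event that alters the coefficients may well alter the predictors too. The classical theory, in which the number $q$ of predictors is fixed, therefore allows each regime its own predictor covariance (Bai and Perron (1998)).

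Shi, Wu and Jin (2011) proposed a fast approach for fixed $q$. They cut the data into segments, compare the coefficients of nearby segments by least squares or variable selection, and refine the result by a cumulative sum (CUSUM). They also make two passing remarks. One is that the local Gram matrices need only lie between $b_1I_q$ and $b_2I_q$. The other is that a generalized inverse may be used when a segment is rank deficient. Together these raise the question studied here. If the predictor covariance is only known to lie between two such bounds, how short can the regimes be, compared with $q$, before their changes become undetectable?

Most work on large $q$ assumes sparse coefficients (Leonardi and B\"uhlmann (2016), Rinaldo et al.\ (2021)), or sparse changes and $n>q$ (Gao and Wang (2022)). Cho, Kley and Li (2024) and Cho and Li (2025) dispense with sparsity by scanning the covariance between the predictors and the response. For bounded coefficients and a well conditioned design, Cho and Li detect a dense change of constant size once the regimes have length of order $\sqrt{q\log\log n}$. The order $\sqrt q$ is that of signal detection in regression (Ingster, Tsybakov and Verzelen (2010)). These scanning results assume that the predictor covariance is the same in all regimes. We show that this assumption determines the exponent, and we find the exponent without it.

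Consider the model
\begin{equation}
y_i=x_i^T\beta_\ell+\varepsilon_i,\qquad E(x_ix_i^T)=\Sigma_\ell,\qquad a_\ell<i\leqslant a_{\ell+1},\quad \ell=0,\ldots,K,\label{model}
\end{equation}
where $0=a_0<a_1<\cdots<a_{K+1}=n$ and $x_i\in\mathbb R^q$. The number $K$, the change points $a_\ell$, the vectors $\beta_\ell$ and the matrices $\Sigma_\ell$ are unknown. The observations are independent and sub-Gaussian, $b_1I_q\leqslant\Sigma_\ell\leqslant b_2I_q$, $\|\beta_\ell\|\leqslant1$, $\|\beta_\ell-\beta_{\ell-1}\|\geqslant\kappa$, and every regime has length at least $\Delta$. With $T_j$ the Chebyshev polynomial of the first kind, define
\begin{equation}
\kappa_j=\frac{2}{T_j\left(\frac{b_2+b_1}{b_2-b_1}\right)},\qquad \Phi_k=\left(1+\frac q\Delta\right)^{2k-1}.\label{kap}
\end{equation}
The numbers $\kappa_j$ decrease geometrically from $\kappa_0=2$. Fix $\kappa$ with $\kappa_k<\kappa<\min(\kappa_{k-1},\sqrt2)$, and let $q\geqslant2$ and $n\geqslant4\Delta$. Theorems 1 and 4 show that, up to constant factors, $K$ can be found if and only if
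\begin{equation}
\Delta\gtrsim\Phi_k\log(n/\Delta),\label{main}
\end{equation}
and that the optimal error in locating a change point is then of order $\Phi_k$. Condition (\ref{main}) is the spacing given in the abstract. For example, when $b_2/b_1=3$ and $n/\Delta$ is bounded, the result reads as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}\hline
Size of change $\kappa$&$(1,\sqrt2)$&$(\frac27,1)$&$(\frac1{13},\frac27)$&$(\frac2{97},\frac1{13})$\\ \hline
Minimal regime length&$q^{1/2}$&$q^{3/4}$&$q^{5/6}$&$q^{7/8}$\\ \hline
Localization rate for $\Delta\leqslant q$&$q/\Delta$&$(q/\Delta)^3$&$(q/\Delta)^5$&$(q/\Delta)^7$\\ \hline
\end{tabular}
\end{center}

The closest earlier work concerns a different problem, the estimation of explained variance from one sample with unknown covariance. Kong and Valiant (2018) approximate $\Sigma^{-1}$ by a polynomial and obtain sample sizes of the form $q^{1-1/j}$. Our upper bound uses their idea, together with the Chebyshev iteration (Young (1953)) and a cross product statistic of the kind used by Chen and Qin (2010). Verzelen and Gassiat (2018) show by moment matching that the explained variance cannot be estimated consistently when $q\geqslant n^{1+\epsilon}$. As far as we know, these arguments do not give matching exponents at a prescribed accuracy.

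The main work in this paper is the lower bound. Its least favorable coefficients come from the classical worst case for Krylov methods (Greenbaum (1979), Nemirovsky (1992)). What has to be proved is that random samples reveal no more than a Krylov method of the corresponding degree. A direct second moment comparison with pure noise fails, because both hypotheses are far from pure noise once $\Delta\gg\sqrt q$.

Section 2 describes the segmentation and the estimation of the changes. Section 3 gives the algorithm and its guarantees, including one for a covariance that drifts within regimes. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ for the operator norm. The vector $e_j$ is the $j$th unit vector, and $v(j)$ is the $j$th component of $v$. Inequalities between symmetric matrices refer to the semidefinite order. The Kullback--Leibler divergence is $\KL$, and $\|\xi\|_{\psi_\nu}=\inf\{t>0:E\exp(|\xi|^\nu/t^\nu)\leqslant2\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and on the constants $b_1,b_2,b_3,\sigma,\kappa$ in the assumptions below. They may differ from line to line.

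\sect{2. Segmentation and Change Point Estimation}
Fix $0<b_1<b_2$, $b_3\geqslant2\sqrt{b_2}$, $\sigma>0$ and $0<\kappa\leqslant2$. Let $\Delta\leqslant n$ be a positive integer.

\noindent{\bf Assumption C1.}\quad The matrix $E(x_ix_i^T)=\Sigma_\ell$ is constant within each regime, and $b_1I_q\leqslant\Sigma_\ell\leqslant b_2I_q$.

\noindent{\bf Assumption C2.}\quad The pairs $(x_i,\varepsilon_i)$ are independent, $E(x_i\varepsilon_i)=0$, $\|\varepsilon_i\|_{\psi_2}\leqslant2\sigma$, and $\|u^Tx_i\|_{\psi_2}\leqslant b_3\|u\|$ for all $u$.

\noindent{\bf Assumption C3.}\quad $\|\beta_\ell\|\leqslant1$ and $a_{\ell+1}-a_\ell\geqslant\Delta$ for $0\leqslant\ell\leqslant K$, and $\|\beta_\ell-\beta_{\ell-1}\|\geqslant\kappa$ for $1\leqslant\ell\leqslant K$.

Some of the results need only the following weaker form of C1.

\noindent{\bf Assumption C1$'$.}\quad $b_1I_q\leqslant E(x_ix_i^T)\leqslant b_2I_q$ for every $i$.

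\emph{Remark 1.} The bound $\|\beta_\ell\|\leqslant1$ fixes the scale of the response, so $\kappa$ is the size of a change relative to the coefficients. Under C1, Assumption C2 holds for centered Gaussian predictors with independent Gaussian errors of variance at most $\sigma^2$. We call such a model Gaussian.

\subsect{2.1. Segments and batches}
Fix an integer $k\geqslant1$. Put $m=\lfloor\Delta/(8k+8)\rfloor$, $h=(2k+2)m$ and $p=\lfloor n/h\rfloor$, so that $4h\leqslant\Delta$. The segments are $I_r=\{(r-1)h+1,\ldots,rh\}$ for $r=1,\ldots,p$. Each segment is divided into batches $\mB_{r,1},\ldots,\mB_{r,2k+2}$ of size $m$. To do so, cut the segment into $m$ groups of $2k+2$ consecutive indices, and deal each group to the batches by an independent uniform permutation. The randomization matters only under C1$'$. For a batch $\mB$ and $v\in\mathbb R^q$, let
\[
g_{\mB}(v)=\frac1m\sum_{i\in\mB}x_i(y_i-x_i^Tv).
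\]

\subsect{2.2. Estimate the changes by Chebyshev iteration}
Let
\[
R(\lambda)=T_k\left(\frac{b_2+b_1-2\lambda}{b_2-b_1}\right)\Big/T_k\left(\frac{b_2+b_1}{b_2-b_1}\right)=\prod_{j=1}^k\left(1-\frac\lambda{\lambda_j}\right).
\]
The roots $\lambda_j$ lie in $[b_1,b_2]$, and $|R|\leqslant\kappa_k/2$ on that interval. In segment $r$ we make two runs of $k$ gradient steps from $v_{r,0}=v'_{r,0}=0$:
\begin{equation}
v_{r,j}=v_{r,j-1}+\frac{g_{\mB_{r,j}}(v_{r,j-1})}{\lambda_j},\qquad
v'_{r,j}=v'_{r,j-1}+\frac{g_{\mB_{r,k+j}}(v'_{r,j-1})}{\lambda_j}.\label{run}
\end{equation}
Suppose that $I_r$ lies in a regime with coefficient $\beta$, and let $\bar\Sigma_r$ be the average of $E(x_ix_i^T)$ over $I_r$. The population version of both runs is
\begin{equation}
\bar v_{r,j}=\beta-\prod_{i\leqslant j}(I_q-\bar\Sigma_r/\lambda_i)\,\beta,\qquad\mbox{and}\qquad\|\bar v_{r,k}-\beta\|\leqslant\kappa_k/2.\label{bias}
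\end{equation}
When $\Delta\ll q$ the iterates themselves are very far from $\bar v_{r,k}$. Their errors in the two runs are nearly orthogonal, however. As in Shi, Wu and Jin (2011), we compare the two neighbors of a segment, and we do so through
\begin{equation}
Q_r=(v_{r+1,k}-v_{r-1,k})^T(v'_{r+1,k}-v'_{r-1,k}).\label{Q}
\end{equation}

\emph{Lemma 1.} Let C1$'$, C2 and C3 hold, and let $1\leqslant t\leqslant m$. If each of $I_{r-1}$ and $I_{r+1}$ lies within a regime, then with probability at least $1-Ce^{-t}$,
\[
\left|Q_r-\|\bar v_{r+1,k}-\bar v_{r-1,k}\|^2\right|\leqslant C\sqrt{\Phi_kt/\Delta}.
\]

\sect{3. Multiple change point detection algorithm}
The inputs are $b_1$, $b_2$, $k$, $\Delta$ and a threshold $\zeta$.

\subsect{3.1. Chebyshev iteration based detection algorithm}
\emph{Step 1.} Compute the runs (\ref{run}) in every segment. Set $r=2$.

\noindent\emph{Step 2.} If $r>p-2$, go to Step 3. If $Q_r>\zeta$, record $r$ and increase $r$ by 3; otherwise increase $r$ by 1. Repeat Step 2.

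\noindent\emph{Step 3.} For each recorded $r$, refine as follows. For $j=1,\ldots,k$ put
\[
\hat d_j=g_{\mB_{r+2,2k+1}}(v'_{r-1,j-1})-g_{\mB_{r-1,2k+1}}(v'_{r-1,j-1}),
\]
and give observation $i$ the score
\[
f_i=\sum_{j=1}^k\hat d_j^{\,T}x_i\,(y_i-x_i^Tv_{r-1,j-1}).
\]
Let $\bar f$ be the average score over $\mB_{r-1,2k+2}\cup\mB_{r+2,2k+2}$. Estimate the change point by a minimizer over $a\in I_r\cup I_{r+1}$ of the CUSUM $\sum_{(r-1)h<i\leqslant a}(f_i-\bar f)$.

\noindent\emph{Step 4.} Return the number $\hat K$ of recorded indices and the estimates $\hat a_1<\cdots<\hat a_{\hat K}$.

\emph{Theorem 1.} Let C1--C3 hold. Let $k\geqslant1$ satisfy $\kappa>\kappa_k$, and take $\zeta=(\kappa-\kappa_k)^2/2$. There are constants $C$ and $c$ with the following property. If $0<\alpha\leqslant1/2$ and
\begin{equation}
\Delta\geqslant C\,\Phi_k\log\frac{n}{\alpha\Delta},\label{cond}
\end{equation}
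then there is an event $\mE$ of probability at least $1-\alpha$ on which $\hat K=K$ and $|\hat a_\ell-a_\ell|\leqslant\Delta/2$ for all $\ell$. Moreover,
\[
P\left(\mE\cap\{|\hat a_\ell-a_\ell|\geqslant z\Phi_k\}\right)\leqslant4e^{-cz}\qquad\mbox{for all $z>0$ and $1\leqslant\ell\leqslant K$.}
\]

\emph{Remark 2.} The algorithm takes $O(knq)$ arithmetic operations, which is linear in the size of the data. It forms no $q\times q$ matrix.

\subsect{3.2. Detection when the covariance drifts within regimes}
Under C1$'$ the covariance may move at every observation, and such movements must not be reported as change points. This can be achieved at the price of a factor 2 in the size of the changes.

\emph{Theorem 2.} Let C1$'$, C2 and C3 hold. Let $k\geqslant1$ satisfy $\kappa>2\kappa_k$, and take $\zeta=\kappa^2/4$. If $0<\alpha\leqslant1/2$ and (\ref{cond}) holds with a large enough $C$, then with probability at least $1-\alpha$ we have $\hat K=K$ and $|\hat a_\ell-a_\ell|\leqslant\Delta/2$ for all $\ell$.

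\sect{4. Lower bounds}
Throughout this section $k\geqslant1$ and $\kappa<\min(\kappa_{k-1},\sqrt2)$.

\subsect{4.1. A change that is hard to detect}
\emph{Lemma 2.} For any $0<b_1'<b_2'$ there are a symmetric tridiagonal $k\times k$ matrix $J$, with eigenvalues in $[b_1',b_2']$, and a unit vector $\beta\in\mathbb R^k$ such that $J\beta$ is a multiple of $e_1$ and
\[
|\beta(k)|=1\big/T_{k-1}\{(b_2'+b_1')/(b_2'-b_1')\}.
\]

Apply Lemma 2 with $b_1'$ slightly above $b_1$ and $b_2'$ slightly below $b_2$, and shrink $\beta$ slightly. The eigenvalues of $J$ then lie in $(b_1,b_2)$, and
\begin{equation}
\|\beta\|<1,\qquad2|\beta(k)|>\kappa,\qquad1+\|\beta\|^2>\kappa^2.\label{slack}
\end{equation}
Let $F=\mathrm{diag}(1,\ldots,1,-1)$. The change to be hidden is from $(J,\beta)$ to $(FJF,F\beta)$. Its size exceeds $\kappa$, yet it leaves $J\beta,\ldots,J^{k-1}\beta$ unchanged. We place it in a random subspace of $\mathbb R^q$.

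Let $v\sim N(0,J)$ and $y=v^T\beta+\varepsilon$, with an independent $\varepsilon\sim N(0,\sigma^2/2)$. Given $y$, the vector $v$ has mean $y\mu$, where $\mu=J\beta/\mathrm{Var}(y)$ is a multiple of $e_1$. Its conditional covariance $J-\mathrm{Var}(y)\mu\mu^T$ is positive definite. Fix $b_0\in(0,b_1)$ so small that the tridiagonal matrix
\[
V_0=J-\mathrm{Var}(y)\mu\mu^T-b_0I_k
\]
is positive definite. Let $(y_i,z_i)$ be i.i.d., with $y_i$ distributed as $y$ and $z_i\sim N(y_i\mu,V_0)$ given $y_i$.

Put $d=\lfloor q/2\rfloor$ and suppose that $d>k$. Let $U$ be a $d\times k$ matrix of i.i.d.\ $N(0,1/d)$ entries, and put $\Gamma=(U^TU)^{1/2}$. Let $O$ be a uniformly distributed orthogonal matrix of order $q-1$. Given signs $s\in\{-1,1\}^N$, put $z_i^s=z_i$ if $s_i=1$ and $z_i^s=Fz_i$ otherwise, and define
\begin{equation}
x_i=\begin{pmatrix}O\tilde x_i\\ \sqrt{b_1}\,\xi_i''\end{pmatrix},\qquad
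\tilde x_i=\begin{pmatrix}\Gamma z_i^s+\sqrt{b_0}\,\xi_i\\ \sqrt{b_1}\,\xi_i'\end{pmatrix}.\label{prior}
\end{equation}
Here $\xi_i,\xi_i',\xi_i''$ are standard normal of dimensions $k$, $q-1-k$ and $1$. They, the pairs $(y_i,z_i)$, $U$ and $O$ are all independent. Let $P_s$ be the law of $(x_i,y_i)_{i\leqslant N}$.

Given $(U,O)$, the observations are independent and follow one of two Gaussian linear models, according to $s_i$. Up to the rotation $O$, their parameters are continuous functions of $\Gamma$. At $\Gamma=I_k$ the first $k$ coordinates carry $(J,\beta)$ or $(FJF,F\beta)$, and the error variance is $\sigma^2/2$. The other coordinates always have variance $b_1$ and coefficient zero. Hence, by (\ref{slack}), the following holds whenever $\Gamma$ is in a small fixed neighborhood of $I_k$:
\begin{itemize}
\item[(V)] Both covariances lie between $b_1I_q$ and $b_2I_q$, and both error variances are at most $\sigma^2$. The two coefficient vectors lie in the unit ball, at distance at least $\kappa$ from each other and from $e_q$.
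\end{itemize}
By Bernstein's inequality for the entries of $U^TU$, (V) fails with probability at most $Ce^{-cq}$.

\subsect{4.2. The information in the sample}
Four lemmas are needed to compare the laws $P_s$. Write $\mW_N(\nu,b)$ for the Wishart law of $XX^T$, where $X$ is $N\times\nu$ with i.i.d.\ $N(0,b)$ entries. The first lemma lets us replace (\ref{prior}) by a low rank signal in white noise.

\emph{Lemma 3.} Let $0<b_0<b_1$, $\nu_0\geqslant1$ and $\nu\geqslant N$. Then $\mW_N(\nu_0+\nu,b_1)$ is the convolution of $\mW_N(\nu_0,b_0)$ with a probability measure.

For an $N\times k$ matrix $Z$, let $Z^s$ be obtained by multiplying its $(i,k)$ entry by $s_i$ for each $i$. A \emph{model of depth $j$} is the family of laws, indexed by $s$, of the $N\times d$ matrix
\begin{equation}
Y=(A+Z)^sU^T+\sqrt\tau\,\Xi,\label{depth}
\end{equation}
where $\tau>0$ and the following conditions hold.
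\begin{itemize}
\item[(i)] $A$ is nonrandom and vanishes outside its first $j$ columns.
\item[(ii)] $Z$, $U$ and $\Xi$ are independent, with i.i.d.\ rows $N(0,V)$, $N(0,H/d)$ and $N(0,I_d)$.
\item[(iii)] $V\leqslant V_0$ and $H\leqslant I_k$, and both $V-V_0$ and $H-I_k$ vanish outside the leading $j\times j$ block.
\end{itemize}
Fix two sign vectors $s$ and $s'$, and let $\mK(A,V,H,\tau)$ be the divergence between the corresponding laws of $Y$. The next lemma is the central step. It reveals information whose law does not depend on the signs. As a result the mean $A$ spreads over one more column, while its squared norm is multiplied by about $N/d$.

\emph{Lemma 4.} For any model of depth $j<k$ there is a random model $(A',V',H',\tau/4)$ of depth $j+1$ such that
\[
\mK(A,V,H,\tau)\leqslant E\,\mK(A',V',H',\tau/4),\qquad E\|A'\|^4\leqslant C\tau^{-4}(N/d)^2\|A\|^4.
\]

After $k-1$ such steps, both hypotheses can be compared with pure noise. For a random vector $S$ and an independent standard normal $\Xi$, let $\mD(S)=\KL(S+\Xi\,\|\,\Xi)$. Although $\KL$ has no triangle inequality in general, there is a substitute for Gaussian mixtures.

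\emph{Lemma 5.} If $S_0$ and $S_1$ have finite second moments, then
\[
\KL(S_1+\Xi\,\|\,S_0+\Xi)\leqslant5\max\{\mD(S_1),\mD(\sqrt2S_0)\}.
\]

\emph{Lemma 6.} Fix $\omega>0$. There are $c$ and $C$, depending also on $\omega$, such that for $N\leqslant cq$, every model (\ref{depth}) and every $s$,
\[
\mD\left(\omega(A+Z)^sU^T\right)\leqslant C\left(\|A\|^4/q+\sqrt{N/q}\right).
\]

\emph{Theorem 3.} There are constants $c$ and $C$ such that, for $1\leqslant N\leqslant cq$ and all $s,s'\in\{-1,1\}^N$,
\[
\KL(P_s\,\|\,P_{s'})\leqslant C\left\{N(N/q)^{2k-1}+\sqrt{N/q}\right\}.
\]

\emph{Remark 3.} The proof of Lemma 4 splits Gaussian noise into independent parts, a familiar device in reductions between planted problems (see Brennan, Bresler and Huleihel (2018)). Its alternation between rows and columns recalls the state evolution of Bayati and Montanari (2011), but here each step is an exact comparison of experiments. The proof of Lemma 5 combines entropy, transport and Fisher information in the spirit of Otto and Villani (2000).

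\subsect{4.3. Optimality of the algorithm}
\emph{Theorem 4.} Let $k\geqslant1$, $\kappa<\min(\kappa_{k-1},\sqrt2)$ and $q\geqslant2$. The suprema below are over Gaussian models satisfying C1--C3.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is $c>0$, depending also on $\epsilon$, such that if $n\geqslant3\Delta$ and $\Delta\leqslant c\,\Phi_k\log(n/\Delta)$, then every estimator $\hat K$ satisfies
\[
\sup P(\hat K\neq K)\geqslant1/2-\epsilon.
\]
\item[(b)] There are $c$ and $C$ such that if $n\geqslant4\Delta$ and $C\leqslant\Phi_k\leqslant\Delta$, then every estimator $\hat a_1$ satisfies
\[
\sup P(|\hat a_1-a_1|\geqslant c\,\Phi_k)\geqslant1/4,
\]
even when the supremum is restricted to $K=2$.
\end{itemize}

When $\Phi_k$ is bounded, Theorem 1 already gives an error of order one. Theorems 1 and 4 therefore match whenever $\kappa_k<\kappa<\min(\kappa_{k-1},\sqrt2)$. Read the other way, they give the exact size of the smallest detectable change.

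\emph{Corollary 1.} Let $q\to\infty$, $\Delta=q^{\gamma+o(1)}$ and $3\Delta\leqslant n\leqslant q^{O(1)}$, where $1-1/(2k)<\gamma<1-1/(2k+2)$ for some $k\geqslant1$. Consider the models satisfying C1--C3 with a fixed $\kappa\in(0,2]$. If $\kappa>\kappa_k$, then $K$ can be estimated with uniformly vanishing error probability. If $\kappa<\min(\kappa_k,\sqrt2)$, then the worst-case error probability of every estimator has lower limit at least $1/2$.

Indeed, $\Delta/\Phi_k$ grows as a power of $q$, while $\Delta/\Phi_{k+1}\to0$. Apply Theorem 1 with $k$ and $\alpha=1/q$, and Theorem 4(a) with $k+1$.

\emph{Remark 4.} Since C1 implies C1$'$, Theorem 4 also applies to a drifting covariance. The spacing in Theorem 2 is thus optimal when $2\kappa_k<\kappa<\min(\kappa_{k-1},\sqrt2)$. Under either assumption, if $\kappa$ tends to zero with $q$, however slowly, regimes of length $q^{1-o(1)}$ are necessary.

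\sect{5. Conclusion}
With a common predictor covariance, regimes of length about $\sqrt q$ suffice to detect any change of fixed size. If the covariance may change with the regime, a change of the same size can be hidden from the first several moments of the data. For independent sub-Gaussian observations, bounded coefficients and well conditioned covariances, we have found the resulting minimal spacing and localization rate. The plan of Shi, Wu and Jin (2011), to segment, compare and refine, attains both in linear time once least squares is replaced by a Chebyshev iteration of the right degree.

The results are for fixed $\kappa$, $b_1$ and $b_2$, and the multiplicative constants are not optimized. The lower bounds do not cover $\kappa\geqslant\sqrt2$, and they do not determine the order at the boundary values $\kappa=\kappa_j$. For a covariance that drifts within regimes, the smallest detectable change is determined only up to a factor 2.

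\sect{Appendix}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}%
We use standard facts on sub-Gaussian and sub-exponential variables (Vershynin (2018), Chapter 2). A product satisfies $\|\xi\xi'\|_{\psi_1}\leqslant\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. If $\|\xi\|_{\psi_1}\leqslant M$, then $E\exp\{\lambda(\xi-E\xi)\}\leqslant\exp(CM^2\lambda^2)$ for $|\lambda|\leqslant c/M$. By Bernstein's inequality, for $t\leqslant m$ an average of $m$ independent such variables is within $CM\sqrt{t/m}$ of its mean with probability at least $1-2e^{-t}$.

\subsect{A.1. Proof of Lemma 1}
Put $\phi=1+q/\Delta$, and note that $m\asymp\Delta$. We first condition on the allocation to batches. Let $\mB$ be a batch in a regime with coefficient $\beta$, and let $\Sigma_\mB$ be the average of $E(x_ix_i^T)$ over $\mB$. For nonrandom $u$ and $v$, with probability at least $1-Ce^{-t}$,
\begin{equation}
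\begin{split}
|u^T\{g_\mB(v)-\Sigma_\mB(\beta-v)\}|&\leqslant C\|u\|(1+\|v\|)\sqrt{t/m},\\
\|g_\mB(v)\|&\leqslant C\sqrt\phi\,(1+\|v\|).
\end{split}\label{batch}
\end{equation}
The first bound is Bernstein's inequality. For the second, let $X$ be the design matrix of the batch. We have $E\exp(\|Xw\|^2/b_3^2)\leqslant2^m$ for each unit vector $w$. A union bound over a $1/2$-net of the sphere, of size at most $5^q$, gives $\|X\|_{op}^2\leqslant C(m+q)$. In the same way the residual vector has squared norm at most $Cm(1+\|v\|)^2$. Multiplying the two bounds proves (\ref{batch}).

Say that a random vector $v$ \emph{estimates $\bar v$ with order $j$} if $\|\bar v\|\leqslant C$ and, for each nonrandom $u$, with probability at least $1-Ce^{-t}$,
\[
\|v\|\leqslant C\phi^{j/2},\qquad|u^T(v-\bar v)|\leqslant C\|u\|\phi^{(j-1)/2}\sqrt{t/m}.
\]
A bounded constant vector estimates itself with order 0. The property is preserved by increasing $j$, by adding two estimates, and by applying a nonrandom matrix of bounded operator norm. It has two further consequences.
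\begin{itemize}
\item[(E1)] If $v$ estimates $\bar v$ with order $j$ and is independent of the data in $\mB$, then $g_\mB(v)$ estimates $\Sigma_\mB(\beta-\bar v)$ with order $j+1$. To see this, apply (\ref{batch}) given $v$, and apply the definition with $\Sigma_\mB u$ in place of $u$.
\item[(E2)] If $v$ and $v'$ are independent and estimate $\bar v$ and $\bar v'$ with order $k$, then with probability at least $1-Ce^{-t}$,
\[
|v^Tv'-\bar v^T\bar v'|\leqslant|(v-\bar v)^Tv'|+|\bar v^T(v'-\bar v')|\leqslant C\phi^{k-1/2}\sqrt{t/m}\leqslant C\sqrt{\Phi_kt/\Delta}.
\]
\end{itemize}

Consider a segment $I_r$ within a regime. By (E1) and induction, $v_{r,j}$ estimates with order $j$ the vector $\tilde v_j$ defined by $\tilde v_0=0$ and $\tilde v_j=\tilde v_{j-1}+\Sigma_{\mB_{r,j}}(\beta-\tilde v_{j-1})/\lambda_j$. Under C1, $\tilde v_j=\bar v_{r,j}$. Under C1$'$,
\[
\tilde v_j-\bar v_{r,j}=(I_q-\Sigma_{\mB_{r,j}}/\lambda_j)(\tilde v_{j-1}-\bar v_{r,j-1})+(\Sigma_{\mB_{r,j}}-\bar\Sigma_r)(\beta-\bar v_{r,j-1})/\lambda_j.
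\]
With respect to the random allocation, the last term is a centered average of $m$ independent bounded vectors. Its expected norm is at most $C/\sqrt m$. By the bounded differences inequality its norm is at most $C\sqrt{t/m}$ with probability at least $1-e^{-t}$. Thus $\|\tilde v_k-\bar v_{r,k}\|\leqslant C\sqrt{t/m}$ with probability at least $1-ke^{-t}$. The same holds for the second run. Given the allocation, the two factors in (\ref{Q}) are independent, so (E2) completes the proof.

\subsect{A.2. Proofs of Theorems 1 and 2}
Take $t=\log\{C'n/(\alpha\Delta)\}$ with a large constant $C'$. If the constant in (\ref{cond}) is large enough, then $1\leqslant t\leqslant m$ and $\eta=\sqrt{\Phi_kt/\Delta}$ is below any prescribed constant. We use $O(p)=O(n/\Delta)$ events, each failing with probability at most $Ce^{-t}$. Their intersection $\mE$ has probability at least $1-\alpha$.

\emph{Detection.} Let $r_\ell=\lceil a_\ell/h\rceil$, so that $a_\ell\in I_{r_\ell}$. Since $4h\leqslant\Delta$, these indices lie in $[4,p-3]$ and are at least 4 apart. For $r=r_\ell$, the segments $I_{r-1}$ and $I_{r+1}$ lie in the regimes on either side of $a_\ell$, and (\ref{bias}) gives $\|\bar v_{r+1,k}-\bar v_{r-1,k}\|\geqslant\kappa-\kappa_k$. If $|r-r_\ell|\geqslant2$ for all $\ell$, they lie in one regime. The same norm is then zero under C1 and at most $\kappa_k$ under C1$'$.

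In both theorems $\zeta$ separates the squared norms in these two cases by a fixed margin. By Lemma 1, on $\mE$ we have $Q_{r_\ell}>\zeta$ for every $\ell$, and $Q_r>\zeta$ only if $|r-r_\ell|\leqslant1$ for some $\ell$. Step 2 therefore records exactly one index for each $\ell$, namely $r_\ell-1$ or $r_\ell$, and no others. For that index $r$ we have $a_\ell\in I_r\cup I_{r+1}$, so $|\hat a_\ell-a_\ell|\leqslant2h\leqslant\Delta/2$. This proves Theorem 2 and the first part of Theorem 1.

\emph{Refinement.} Assume C1 and condition on the allocation. Fix $\ell$ and one of the two nonrandom values $r\in\{r_\ell-1,r_\ell\}$. Then $I_{r-1}$ lies in the left regime, with parameters $(\Sigma_-,\beta_-)$, and $I_{r+2}$ lies in the right regime, with parameters $(\Sigma_+,\beta_+)$. Write $\bar v_j^-$ and $\bar v_j^+$ for their population iterates, and put
\[
D(v)=\Sigma_+(\beta_+-v)-\Sigma_-(\beta_--v),\qquad d_j=D(\bar v^-_{j-1}).
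\]
Then
\[
\bar v_j^+-\bar v_j^-=(I_q-\Sigma_+/\lambda_j)(\bar v_{j-1}^+-\bar v_{j-1}^-)+d_j/\lambda_j.
\]
Since $\|\bar v_k^+-\bar v_k^-\|\geqslant\kappa-\kappa_k$, it follows that $\sum_j\|d_j\|^2\geqslant8c_1$ for a constant $c_1>0$.

By (E1), $\hat d_j$ estimates $d_j$ with order $k$. So does $D(v_{r-1,j-1})$, which is independent of $\hat d_j$. Condition on the iterates in $I_{r-1}$ and on the $\hat d_j$. The score of any observation not used in these quantities has a mean $\mu_-$ or $\mu_+$ that depends only on its regime. By (E2), outside an event of probability $Ce^{-t}$,
\[
\mu_+-\mu_-=\sum_j\hat d_j^{\,T}D(v_{r-1,j-1})\geqslant8c_1-C\eta\geqslant4c_1,
\]
and the conditional $\psi_1$-norm of such a score is at most
\[
C\sum_j\|\hat d_j\|(1+\|v_{r-1,j-1}\|)\leqslant C\sqrt{\Phi_k}.
\]
Outside a further event of probability $2e^{-t}$, Bernstein's inequality gives $|\bar f-(\mu_++\mu_-)/2|\leqslant C\eta\leqslant c_1$. We include these bounds in $\mE$. They depend only on the data in $I_{r-1}\cup I_{r+2}$.

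Condition on those data, and suppose that the bounds hold. The variables $f_i-\bar f$, $i\in I_r\cup I_{r+1}$, are independent. Their means are at most $-c_1$ for $i\leqslant a_\ell$ and at least $c_1$ for $i>a_\ell$. With $\lambda=c/\Phi_k$ and $c$ small,
\[
\exp\left\{-\lambda\sum_{i=a_\ell+1}^{a_\ell+w}(f_i-\bar f)+\lambda c_1w/2\right\},\qquad w=0,1,\ldots,
\]
is a supermartingale. If the CUSUM has a minimizer at or beyond $a_\ell+z\Phi_k$, this supermartingale reaches $\exp(\lambda c_1z\Phi_k/2)$. By the maximal inequality, that has probability at most $e^{-cz}$. The left side is symmetric. Summing over the two sides and the two values of $r$ completes the proof.

\subsect{A.3. Proof of Lemma 2}
For $k=1$ take $J=b_1'$ and $\beta=1$. Let $k\geqslant2$ and put $P(\lambda)=T_{k-1}\{(b_2'+b_1'-2\lambda)/(b_2'-b_1')\}$. There are points $\theta_1<\cdots<\theta_k$ in $[b_1',b_2']$ with $P(\theta_i)=(-1)^{i-1}$. The Lagrange coefficients $l_i=\prod_{j\neq i}\theta_j/(\theta_j-\theta_i)$ have signs $(-1)^{i-1}$. They satisfy $\sum_il_if(\theta_i)=f(0)$ for every polynomial $f$ of degree less than $k$. In particular $\sum_i|l_i|=P(0)$.

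Let $\Lambda=\mathrm{diag}(\theta_1,\ldots,\theta_k)$, and define unit vectors by $\beta(i)=\sqrt{|l_i|/P(0)}$ and $w(i)=(-1)^{i-1}\beta(i)$. Then
\[
w^T\beta=1/P(0),\qquad w^T\Lambda^j\beta=0\quad(1\leqslant j\leqslant k-1).
\]
The vectors $\Lambda\beta,\ldots,\Lambda^k\beta$ form a basis, by the Vandermonde determinant. Orthonormalize them in this order. The first new vector is proportional to $\Lambda\beta$, and the last is $\pm w$. The symmetric matrix $\Lambda$ maps the span of the first $j$ vectors into that of the first $j+1$, so it is tridiagonal in this basis. Expressing $\Lambda$ and $\beta$ in the new basis proves the lemma.

\subsect{A.4. Proof of Lemma 3}
Let $\vartheta=b_0/b_1$. Let $X$ and $\Xi$ be independent $N\times\nu$ matrices with i.i.d.\ $N(0,b_1)$ and $N(0,1)$ entries. Put $X_*=\sqrt{(1-\vartheta)/b_1}\,X+\sqrt\vartheta\,\Xi$ and
\[
f(X)=\frac{E\{\det(X_*X_*^T)^{\nu_0/2}\mid X\}}{E\det(\Xi\Xi^T)^{\nu_0/2}}\geqslant0.
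\]
The denominator is positive because $\nu\geqslant N$. Let $\Theta\geqslant0$ and $\Psi=(I_N+2b_1\Theta)^{-1}$. Weighting the law of $X$ by $\exp\{-\tr(\Theta XX^T)\}$ produces the factor $\det(\Psi)^{\nu/2}$ and changes the covariance of its columns to $b_1\Psi$. The columns of $X_*$ then have covariance $(1-\vartheta)\Psi+\vartheta I_N=\Psi(I_N+2b_0\Theta)$. Since the determinant is multiplicative,
\[
E\left[f(X)e^{-\tr(\Theta XX^T)}\right]=\det(\Psi)^{(\nu+\nu_0)/2}\det(I_N+2b_0\Theta)^{\nu_0/2}.
\]
Taking $\Theta=0$ shows that $f$ is a probability density with respect to the law of $X$. Under this density, the Laplace transform of $XX^T$ is the transform of $\mW_N(\nu_0+\nu,b_1)$ divided by that of $\mW_N(\nu_0,b_0)$. This proves the lemma.

\subsect{A.5. Proof of Lemma 4}
Since $j<k$, we have $A^s=A$. Split the noise into two independent halves and write $Y=Y_1+Y_2$, where
\[
Y_1=AU^T+\sqrt{\tau/2}\,\Xi_1,\qquad Y_2=Z^sU^T+\sqrt{\tau/2}\,\Xi_2.
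\]
The matrix $Y_1$ does not involve $s$, and each of its columns is a linear Gaussian observation of one row of $U$. Hence $U=B+U'$, where $B=E(U\mid Y_1)$, and $U'$ is independent of $Y_1$ with i.i.d.\ rows $N(0,H'/d)$. Here
\[
0\leqslant H-H'=\frac1dHA^T\left(\frac\tau2I_N+\frac1dAHA^T\right)^{-1}AH\leqslant\frac2{\tau d}HA^TAH.
\]
By (i) and (iii), $AH$ vanishes outside its first $j$ columns. So does $B$, and $H-H'$ vanishes outside the leading $j\times j$ block. Also
\begin{equation}
E\|B\|^2=\tr(H-H')\leqslant2\|A\|^2/(\tau d).\label{EB}
\end{equation}

The last column of $B$ is zero, so $Z^sB^T=ZB^T$. Split the noise again and write $Y_2=Y_3+Y_4$, where
\[
Y_3=ZB^T+\sqrt{\tau/4}\,\Xi_3,\qquad Y_4=Z^sU'^T+\sqrt{\tau/4}\,\Xi_4.
\]
The matrix $Y_3$ does not involve $s$ either. Given $(Y_1,Y_3)$ we have $Z=A'+Z'$, where $Z'$ has i.i.d.\ rows $N(0,V')$ and
\[
A'=Y_3\left(\frac\tau4I_d+BVB^T\right)^{-1}BV,\qquad V-V'=VB^T\left(\frac\tau4I_d+BVB^T\right)^{-1}BV.
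\]
Because $V_0$ is tridiagonal, (iii) shows that the first $j$ rows of $V$ vanish beyond column $j+1$. Hence $BV$ and $A'$ vanish outside their first $j+1$ columns. Likewise $V-V'\geqslant0$ vanishes outside the leading block of order $j+1$.

The matrices $U'$ and $\Xi_4$ are independent of each other and of $(Y_1,Y_3,Z)$. Therefore, given $(Y_1,Y_3)$, the matrix $Y_4$ follows the model $(A',V',H',\tau/4)$, which has depth $j+1$. Now $Y=Y_1+Y_3+Y_4$, and the law of $(Y_1,Y_3)$ is free of $s$. The data processing inequality and the chain rule give the first assertion.

Finally,
\[
E(\|A'\|^2\mid Y_1)=N\tr(V-V')\leqslant4N\|V_0\|_{op}^2\|B\|^2/\tau.
\]
A centered Gaussian vector $\xi$ satisfies $E\|\xi\|^4\leqslant3(E\|\xi\|^2)^2$. Apply this to $A'$ given $Y_1$ and then to $B$, and use (\ref{EB}). This gives the second assertion.

\subsect{A.6. Proof of Lemma 5}
We use two published results. The first is the transport inequality of Talagrand (1996): if $\Xi$ is standard normal, the quadratic Wasserstein distance satisfies $W_2^2(X,\Xi)\leqslant2\KL(X\,\|\,\Xi)$ for every random vector $X$. The second is the identity of Guo, Shamai and Verd\'u (2005): if $E\|S\|^2<\infty$ and $X_t=\sqrt tS+\Xi$, the mutual information $\mathcal I(S;X_t)$ has derivative $\frac12E\|S-E(S\mid X_t)\|^2$ in $t$.

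Since $\mD(\sqrt tS)=\frac t2E\|S\|^2-\mathcal I(S;X_t)$, the derivative of $\mD(\sqrt tS)$ is $\frac12E\|E(S\mid X_t)\|^2$. This is nondecreasing in $t$, because an observation with smaller $t$ can be generated from one with larger $t$. Integrating over $[1,2]$ gives
\begin{equation}
\mD(S_0)+\tfrac12E\|E(S_0\mid S_0+\Xi)\|^2\leqslant\mD(\sqrt2S_0).\label{immse}
\end{equation}

Let $\mD_*$ be the maximum in the lemma. The log density of $S_0+\Xi$ with respect to the law of $\Xi$ is
\[
\varphi(x)=\log E\exp(x^TS_0-\|S_0\|^2/2).
\]
It is convex, with $\nabla\varphi(x)=E(S_0\mid S_0+\Xi=x)$. By the transport inequality and the triangle inequality for $W_2$, there is a coupling of $X^{(0)}\sim S_0+\Xi$ and $X^{(1)}\sim S_1+\Xi$ with $E\|X^{(1)}-X^{(0)}\|^2\leqslant8\mD_*$. By convexity, the Cauchy--Schwarz inequality and (\ref{immse}),
\[
E\varphi(X^{(1)})\geqslant E\varphi(X^{(0)})+E\{\nabla\varphi(X^{(0)})^T(X^{(1)}-X^{(0)})\}\geqslant\mD(S_0)-\sqrt{2\mD_*}\sqrt{8\mD_*}\geqslant-4\mD_*.
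\]
The divergence to be bounded equals $\mD(S_1)-E\varphi(X^{(1)})$, which is at most $5\mD_*$.

\subsect{A.7. Proof of Lemma 6}
Absorb the signs into $A$ and $Z$. Then $S=\omega(A+Z)U^T$, where the rows of $Z$ are independent centered Gaussian vectors with covariances at most $CI_k$. By convexity of $\KL$, $\mD(S)\leqslant E\|S\|^2/2\leqslant C(\|A\|^2+N)$. For any fixed $c_1>0$, this proves the lemma when $\|A\|^2>c_1q$. We may therefore assume that $(\|A\|^2+\sqrt{Nq})/q$ is below a small constant.

Let $\mA$ be the event $\|Z\|^2\leqslant\sqrt{Nq}$. We have $E\exp(c\|Z\|^2)\leqslant e^{CN}$, and $N/q$ is small. Hence $P(\mA)\geqslant1/2$, and both $P(\mA^c)$ and $E(\|S\|^2;\mA^c)$ are at most $Cqe^{-c\sqrt q}\leqslant C/\sqrt q$. Let $(S',Z',U',\mA')$ be an independent copy. Convexity, followed by the bound $\KL\leqslant\log(1+\chi^2)$ for the law conditioned on $\mA$, gives
\begin{equation}
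\mD(S)\leqslant\log E\left[\exp\{\tr(S^TS')\};\mA\cap\mA'\right]+C/\sqrt q.\label{second}
\end{equation}

Put $M=(A+Z)^T(A+Z')$ and $\tilde M=\omega^2H^{1/2}MH^{1/2}/d$. On $\mA\cap\mA'$ we have $\|M\|\leqslant2(\|A\|^2+\sqrt{Nq})$, so $\|\tilde M\|^2\leqslant1/2$. Integrating over the $d$ rows of $U$ and $U'$ gives
\begin{align*}
E\left[\exp\{\tr(S^TS')\}\mid Z,Z'\right]&=\det(I_k-\tilde M\tilde M^T)^{-d/2}\leqslant\exp(d\|\tilde M\|^2)\\
&\leqslant\exp\left[\frac Cq\left\{\|A\|^4+\|A^TZ'\|^2+\|Z^T(A+Z')\|^2\right\}\right].
\end{align*}
A centered Gaussian vector $\xi$ with $E\|\xi\|^2\leqslant1/4$ satisfies $E\exp\|\xi\|^2\leqslant\exp(2E\|\xi\|^2)$. Drop the restriction to $\mA$, and apply this first to the last term, for fixed $Z'$ in $\mA'$. Then apply it to the middle term. The logarithm in (\ref{second}) is thus at most $C(\|A\|^4+\|A\|^2+\sqrt{Nq})/q$. Since $\|A\|^2\leqslant\|A\|^4+1$, the lemma follows.

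\subsect{A.8. Proof of Theorem 3}
Take $c$ so small that $1\leqslant N\leqslant cq$ implies $d>k$ and $q-1-d\geqslant N$. Let $\mathbf y=(y_1,\ldots,y_N)^T$, and let $Z_*$ be the matrix with rows $(z_i^s)^T$. The last coordinate in (\ref{prior}) is independent noise. Because $O$ is uniform, the conditional law of the other coordinates given $\mathbf y$ and the $\tilde x_i$ depends only on the Gram matrix of the $\tilde x_i$. That matrix is
\[
(Z_*\Gamma+\sqrt{b_0}\,\Xi_0)(Z_*\Gamma+\sqrt{b_0}\,\Xi_0)^T+W,
\]
where $\Xi_0$ is an $N\times k$ standard normal matrix and $W\sim\mW_N(q-1-k,b_1)$ is independent of the rest.

By Lemma 3 we may write $W=W_0+W_1$ with independent terms and $W_0\sim\mW_N(d-k,b_0)$. The law of $W_1$ is free of $s$, so removing $W_1$ cannot decrease the divergence. Jointly with $\mathbf y$, what remains is distributed as $YY^T$, where
\[
Y=Z_*U^T+\sqrt{b_0}\,\Xi
\]
and $\Xi$ is $N\times d$ standard normal. To see this, complete the orthonormal columns of $U\Gamma^{-1}$ to an orthonormal basis of $\mathbb R^d$, and express the rows of $Y$ in that basis. Hence $\KL(P_s\,\|\,P_{s'})$ is at most the divergence between the two laws of $(\mathbf y,Y)$.

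The law of $\mathbf y$ is free of $s$. Given $\mathbf y$, the matrix $Y$ follows the model $(\mathbf y\mu^T,V_0,I_k,b_0)$, which has depth 1, and $E\|\mathbf y\mu^T\|^4\leqslant CN^2$. Applying Lemma 4 a total of $k-1$ times gives a random model of depth $k$ with
\[
\KL(P_s\,\|\,P_{s'})\leqslant E\,\mK(A,V,H,4^{1-k}b_0),\qquad E\|A\|^4\leqslant CN^2(N/q)^{2k-2}.
\]
Rescale the noise to unit variance. Lemmas 5 and 6 then give
\[
\mK(A,V,H,4^{1-k}b_0)\leqslant C\left(\|A\|^4/q+\sqrt{N/q}\right).
\]
Taking expectations completes the proof.

\subsect{A.9. Proof of Theorem 4}
A \emph{separator} is a regime with $x_i\sim N(0,b_1I_q)$, coefficient $e_q$ and $N(0,\sigma^2)$ errors.

(a) Put $G=\lfloor n/(3\Delta)\rfloor$ and $L=\log(n/\Delta)$, so that $1<L\leqslant\log(6G)$. Arrange $G$ independent cells of length $2\Delta$, each followed by a separator of length at least $\Delta$. A cell has either a law $P^0$ with no internal change, or a law $P^1$ with a change at its midpoint; these laws are chosen below. Under the first hypothesis all cells have law $P^0$, and $K=2G-1$. Under the second, one uniformly chosen cell has law $P^1$, and $K=2G$.

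Let $\delta$ be the total variation distance between the two hypotheses. Put $\mK=\KL(P^1\,\|\,P^0)$ and $\Lambda=dP^1/dP^0$. The likelihood ratio of the hypotheses is an average of $G$ independent copies of $\Lambda$. Truncate $\Lambda$ at $\sqrt G$ and bound the variance of the truncated average. Since the positive part of $\log\Lambda$ has $P^1$-mean at most $\mK+1$, we get
\[
\delta\leqslant G^{-1/4}+P^1(\Lambda>\sqrt G)\leqslant G^{-1/4}+\frac{2(\mK+1)}{\log G}\qquad(G\geqslant2).
\]
Pinsker's inequality also gives $\delta\leqslant\sqrt{\mK/2}$. Use the first bound for large $G$ and the second for bounded $G$. It follows that there is $c_\epsilon>0$ such that
\begin{equation}
\mK\leqslant c_\epsilon L\quad\mbox{implies}\quad\delta\leqslant\epsilon.\label{tv}
\end{equation}
Let $c_1\in(0,1)$ be a small constant depending on $\epsilon$. The constant $c$ of the theorem is chosen after $c_1$.

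\emph{Case I: $L\leqslant c_1q$.} Then $q>1/c_1$. Take $N=2\Delta$. Let $P^0$ be $P_s$ with all signs equal to $1$, and let $P^1$ be $P_s$ with the last $\Delta$ signs equal to $-1$. The probability that (V) fails in some cell is at most $Ce^{L-c_2q}$ for a constant $c_2>0$. This is at most $\epsilon/2$ when $c_1$ is small. When (V) holds in all cells, the model given their matrices $(U,O)$ is Gaussian and satisfies C1--C3.

For small $c$, the assumption $\Delta\leqslant c\,\Phi_kL$ forces $\Delta<q$. It then gives $\Delta(\Delta/q)^{2k-1}\leqslant2^{2k-1}cL$, and hence $(\Delta/q)^{2k}\leqslant2^{2k-1}c$. Theorem 3 applies and yields $\mK\leqslant C(cL+c^{1/(4k)})\leqslant c_\epsilon L$.

\emph{Case II: $L>c_1q$.} Use the covariance $b_1I_q$ and $N(0,\sigma^2)$ errors. Let the coefficient be $e_1$ under $P^0$, and let it change from $e_1$ to $-e_1$ under $P^1$. Then C1--C3 hold and $\mK=2b_1\Delta/\sigma^2$. Put $c_3=c_\epsilon\sigma^2/(2b_1)$. If $\Delta>c_3L$, then $\Phi_k\leqslant\{1+1/(c_1c_3)\}^{2k-1}$, which contradicts $\Delta\leqslant c\,\Phi_kL$ for small $c$. So $\mK\leqslant c_\epsilon L$ again.

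In both cases (\ref{tv}) shows that any $\hat K$ has average error probability at least $(1-\epsilon)/2$ over the two hypotheses. Subtracting the prior probability of models that violate C1--C3 proves (a).

(b) Let $w=\lfloor c_4\Phi_k\rfloor$ for a small constant $c_4$. Choose the constant $C$ of the theorem so large that $1\leqslant w\leqslant\Delta$, that Theorem 3 applies to all $N\leqslant3\Delta$, and that (V) fails with probability at most $1/8$. Give the first $2\Delta+w$ observations the law $P_s$. Let the first $\Delta$ signs be $1$, the last $\Delta$ signs be $-1$, and the middle $w$ signs share one uniformly random value. The remaining observations form a separator. Under (V) we have $K=2$, and $a_1$ equals $\Delta$ or $\Delta+w$ according to the middle sign. Let $\mathcal I_0$ be the mutual information between that sign and the data.

To bound $\mathcal I_0$, consider a larger sample from (\ref{prior}) with the same two outer groups and $g=\lfloor\Delta/w\rfloor$ middle groups of size $w$. Give the middle groups independent uniform signs. The mutual information between these $g$ signs and the sample is at most
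\[
\max_{s,s'}\KL(P_s\,\|\,P_{s'})\leqslant C'(\Delta/\Phi_k+1)\leqslant2C'\Delta/\Phi_k
\]
by Theorem 3, where $C'$ does not depend on $c_4$. As the signs are independent, this information is at least the sum of the informations about the individual signs. Each of those is at least $\mathcal I_0$, as is seen by discarding the other middle groups. Thus
\[
\mathcal I_0\leqslant2C'\Delta/(g\Phi_k)\leqslant4C'c_4.
\]
By Pinsker's inequality, the laws for the two values of the middle sign are at total variation distance at most $\sqrt{2\mathcal I_0}$, which is at most $1/4$ for small $c_4$. Every estimator therefore errs by at least $w/2\geqslant c_4\Phi_k/4$ with average probability at least $3/8$. Subtracting the probability that (V) fails proves (b).

\sect{References}
\begin{description}
\item Bai, J., and Perron, P. (1998). Estimating and Testing Linear Models with Multiple Structural Changes, \emph{Econometrica}, 66, 47-78.
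\item Bayati, M., and Montanari, A. (2011). The Dynamics of Message Passing on Dense Graphs, with Applications to Compressed Sensing, \emph{IEEE Transactions on Information Theory}, 57, 764-785.
\item Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and Computational Lower Bounds for Problems with Planted Sparse Structure, \emph{Conference on Learning Theory}.
\item Chen, S.X., and Qin, Y.-L. (2010). A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing, \emph{The Annals of Statistics}, 38, 808-835.
\item Cho, H., Kley, T., and Li, H. (2024). Detection and Inference of Changes in High-Dimensional Linear Regression with Non-Sparse Structures, arXiv:2402.06915.
\item Cho, H., and Li, H. (2025). Covariance Scanning for Adaptively Optimal Change Point Detection in High-Dimensional Linear Models, arXiv:2507.02552.
\item Gao, F., and Wang, T. (2022). Sparse Change Detection in High-Dimensional Linear Regression, arXiv:2208.06326.
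\item Greenbaum, A. (1979). Comparison of Splittings Used with the Conjugate Gradient Algorithm, \emph{Numerische Mathematik}, 33, 181-194.
\item Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual Information and Minimum Mean-Square Error in Gaussian Channels, \emph{IEEE Transactions on Information Theory}, 51, 1261-1282.
\item Ingster, Y.I., Tsybakov, A.B., and Verzelen, N. (2010). Detection Boundary in Sparse Regression, \emph{Electronic Journal of Statistics}, 4, 1476-1526.
\item Kong, W., and Valiant, G. (2018). Estimating Learnability in the Sublinear Data Regime, \emph{Advances in Neural Information Processing Systems}, 31.
\item Leonardi, F., and B\"uhlmann, P. (2016). Computationally Efficient Change Point Detection for High-Dimensional Regression, arXiv:1601.03704.
\item Nemirovsky, A.S. (1992). Information-Based Complexity of Linear Operator Equations, \emph{Journal of Complexity}, 8, 153-175.
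\item Otto, F., and Villani, C. (2000). Generalization of an Inequality by Talagrand and Links with the Logarithmic Sobolev Inequality, \emph{Journal of Functional Analysis}, 173, 361-400.
\item Rinaldo, A., Wang, D., Wen, Q., Willett, R., and Yu, Y. (2021). Localizing Changes in High-Dimensional Regression Models, \emph{International Conference on Artificial Intelligence and Statistics}; arXiv:2010.10410.
\item Shi, X., Wu, Y., and Jin, B. (2011). A Novel Approach for Fast Detection of Multiple Change Points in Linear Models, arXiv:1101.4185.
\item Talagrand, M. (1996). Transportation Cost for Gaussian and Other Product Measures, \emph{Geometric and Functional Analysis}, 6, 587-600.
\item Vershynin, R. (2018). High-Dimensional Probability, \emph{Cambridge University Press}.
\item Verzelen, N., and Gassiat, E. (2018). Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios, \emph{Bernoulli}, 24, 3683-3710.
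\item Young, D. (1953). On Richardson's Method for Solving Linear Systems with Positive Definite Matrices, \emph{Journal of Mathematics and Physics}, 32, 243-255.
\end{description}
\end{document}
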